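\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,cite}

\newcommand{\E}{\mathds{E}\,}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\w}{\bs{w}}
\newcommand{\x}{\bs{x}}
\newcommand{\g}{\bs{g}}
\newcommand{\W}{\bs{W}}
\newcommand{\Gm}{\bs{\mathcal{G}}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Analysis of Diffusion with Graph-Homomorphic Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn over a network can protect their data by adding noise to their messages, usually at the expense of accuracy. Vlaski and Sayed proposed graph-homomorphic perturbations, which cancel in the network centroid, and stated a descent relation for nonconvex losses together with a differential privacy guarantee. We give short, self-contained proofs of both results. They rest on the fact that the perturbations enter the recursion only through the graph Laplacian, so that their accumulated power is a geometric series. No recursive inequality, gradient noise analysis or step-size condition is needed. The descent relation also comes out stronger: its privacy term depends on the graph only through the smallest self-weight, and not on the spectral gap.
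\end{abstract}

\section{Introduction and Related Works}
Let \(K\) agents hold the losses \(J_k(w)\triangleq\E Q(w;\x_k)\), where \(w\in\mathds{R}^M\) and the data \(\x_k\) are private. Their common task is:
\begin{equation}
  \min_w J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w).
\end{equation}
Under the diffusion strategy~\cite{Sayed14}, each agent takes a stochastic gradient step and then averages with its neighbors, using weights \(A=[a_{\ell k}]\). In the private variant of Vlaski and Sayed~\cite{VS}, agent \(k\) masks its message by Laplace noise \(\bs v_{k,i}\) of variance \(\sigma_v^2=2b_v^2\), and compensates in the copy that it keeps:
\begin{align}
  \bs\phi_{k,i}&=\w_{k,i-1}-\mu\g_{k,i},\qquad \g_{k,i}\triangleq\nabla Q(\w_{k,i-1};\x_{k,i}),\label{eq:adapt}\\
  \bs\psi_{k,i}&=\bs\phi_{k,i}+\bs v_{k,i},\label{eq:mask}\\
  \w_{k,i}&=a_{kk}\Big(\bs\phi_{k,i}-\frac{1-a_{kk}}{a_{kk}}\bs v_{k,i}\Big)+\sum_{\ell\ne k}a_{\ell k}\bs\psi_{\ell,i}.\label{eq:combine}
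\end{align}
The main result of~\cite{VS}, its Theorem~2, states that the centroid \(\w_{c,i}\triangleq\frac1K\sum_k\w_{k,i}\) obeys:
\begin{align}
  \E J(\w_{c,i})\le{}&\E J(\w_{c,i-1})-\frac\mu2(1-2\mu\delta)\,\E\|\nabla J(\w_{c,i-1})\|^2\notag\\
  &+\frac\mu2(1+2\delta\mu)\,b_v^2\,\frac{2\delta^2\overline a}{1-\lambda_2}+2\mu^2\delta G^2+O(\mu^3).\label{eq:target}
\end{align}
Here \(\lambda_2\), \(\delta\) and \(G\) are the mixing rate, smoothness constant and gradient bound of Section~\ref{sec:model}, and:
\begin{equation}
  \overline a\triangleq\max_k\Big\{(1-a_{kk})+\frac{(1-a_{kk})^2}{a_{kk}^2}\Big\}.
\end{equation}
The point of~\eqref{eq:target} is that the cost of the noise carries a factor \(\mu\), although the noise itself does not. Theorem~1 of~\cite{VS} adds that the scheme is differentially private at level \(\mu G(i^2+i)/b_v\). We prove both statements, and in~\eqref{eq:target} we replace \(\overline a/(1-\lambda_2)\) by a constant that is at most \(\overline a\).

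\subsection{Related Works}
The proofs of both theorems, and of the sensitivity and disagreement lemmas that precede them, are omitted in~\cite{VS}. The closest written arguments known to us are those of Rizk, Vlaski and Sayed for strongly convex risks~\cite{RizkGFL,RizkEnforcing}. Like the general analysis of decentralized stochastic gradient descent in~\cite{Koloskova20}, they separate the gradient noise and control its moments, establish and solve a recursive inequality for the network disagreement, and feed the outcome into a centroid recursion for small step-sizes. That route covers settings that are not considered here, such as unbounded gradients. For~\eqref{eq:target}, one exact formula for the iterates is enough.

The tools we use are not new. Expanding the iterates in powers of \(A\) under bounded gradients appears in~\cite{Nedic09}, and the last step of our descent proof is the usual smoothness argument~\cite{Ghadimi13,Koloskova20}. Applying the Laplacian to corrupted messages in order to preserve the average was proposed for quantized consensus by Frasca, Carli, Fagnani and Zampieri~\cite{Frasca09}; see~\cite{Nozari17} for a related private consensus scheme. The variance computation~\eqref{eq:variance}, including the idea of bounding it through the self-weights, should be credited to~\cite{Frasca09}. Sums over the whole spectrum have recently been used for gradient noise in~\cite{Takezawa26,Alghunaim26}. For privacy, we compare two runs that produce the same messages, as do Huang, Mitra and Vaidya~\cite{Huang15}. Our contribution is to recognize~\eqref{eq:combine} as the update of~\cite{Frasca09}, and to show that this reduces each theorem of~\cite{VS} to a few lines. No result from these works is assumed below.

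\section{Diffusion in Laplacian Form}
Let \(\W_i,\bs\Phi_i,\bs\Psi_i,\bs V_i,\Gm_i\) be the \(K\times M\) matrices whose \(k\)-th rows are \(\w_{k,i}^\T,\bs\phi_{k,i}^\T,\bs\psi_{k,i}^\T,\bs v_{k,i}^\T,\g_{k,i}^\T\). We write \(\|\cdot\|\) for the Euclidean norm of a vector and the Frobenius norm of a matrix, and set:
\begin{equation}
  L\triangleq I-A,\qquad \Pi\triangleq\frac1K\mathds 1\mathds 1^\T.
\end{equation}

\begin{lemma}[\textbf{Laplacian form}]
For symmetric \(A\), the combination step~\eqref{eq:combine} reads:
\begin{equation}\label{eq:laplacian}
  \W_i=\bs\Phi_i-L\bs\Psi_i=A\bs\Phi_i-L\bs V_i.
\end{equation}
\end{lemma}
\begin{proof}
The first term in~\eqref{eq:combine} equals \(a_{kk}\bs\psi_{k,i}-\bs v_{k,i}\), so \(\W_i=A\bs\Psi_i-\bs V_i\). Now use \(\bs\Psi_i=\bs\Phi_i+\bs V_i\).
\end{proof}

\noindent The first expression in~\eqref{eq:laplacian} shows that combining moves every agent by a function of the messages alone, which will give privacy. The second shows that the noise is filtered by \(L\), which will give descent.

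\section{Analysis}
\subsection{Modeling Conditions}\label{sec:model}
We work in the setting of~\cite{VS}.

\begin{assumption}[\textbf{Weights}]\label{as:graph}
The matrix \(A\) is symmetric with nonnegative entries, \(A\mathds 1=\mathds 1\), and \(\lambda_2\triangleq\rho(A-\Pi)<1\). As~\eqref{eq:combine} requires, \(a\triangleq\min_k a_{kk}>0\).
\end{assumption}

\begin{assumption}[\textbf{Gradients}]\label{as:smooth}
Almost surely, \(\nabla Q(\cdot\,;\x_k)\) is \(\delta\)-Lipschitz and bounded in norm by \(G\). Consequently, \(\nabla J_k=\E\nabla Q(\cdot\,;\x_k)\) and \(\nabla J\) are \(\delta\)-Lipschitz.
\end{assumption}

\noindent As in~\cite[Lemma~3]{VS}, all agents start from the same fixed point \(w_0\). The samples at time \(i\) are independent of the past, with \(\x_{k,i}\) distributed as \(\x_k\). The \(\bs v_{k,i}\) are independent of each other and of the data, and have a common density \(p\). Each theorem uses just one property of the Laplace law:
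\begin{align}
  p(v)&\le e^{\|v-v'\|/b_v}\,p(v')\quad\text{for all }v,v' &&\text{(for privacy),}\label{eq:ratio}\\
  \E\bs v_{k,i}&=0,\qquad \E\|\bs v_{k,i}\|^2=\sigma_v^2 &&\text{(for descent).}\label{eq:moments}
\end{align}
The noise is specified in~\cite{VS} in scalar notation, as \(\mathrm{Lap}(0,b_v)\), which has both properties with \(\sigma_v^2=2b_v^2\). Our proofs hold in every dimension. Section~\ref{sec:numerical} evaluates the two constants for vectors of independent Laplace entries.

\subsection{Privacy Analysis}
Suppose that the data of one agent, labeled \(1\), are exchanged for any other data satisfying Assumption~\ref{as:smooth}. Primes denote quantities in this second scenario. All neighbors of agent \(1\) receive the same message \(\bs\psi_{1,n}\), starting at \(n=1\).

\begin{definition}[\textbf{Differential privacy}]
The recursion is \(\epsilon(i)\)-differentially private for agent \(1\) at time \(i\) if the densities of \((\bs\psi_{1,1},\ldots,\bs\psi_{1,i})\) in the two scenarios satisfy \(f\le e^{\epsilon(i)}f'\).
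\end{definition}

\begin{theorem}[\textbf{Privacy}]\label{th:privacy}
Under Assumptions~\ref{as:graph}--\ref{as:smooth} and~\eqref{eq:ratio}, recursion~\eqref{eq:adapt}--\eqref{eq:combine} is \(\epsilon(i)\)-differentially private with:
\begin{equation}
  \epsilon(i)=\mu\frac{G(i^2+i)}{b_v}.
\end{equation}
The same bound holds for the joint density of the messages of all agents.
\end{theorem}
\begin{proof}
Condition on the data in both scenarios. By~\eqref{eq:adapt} and the first form in~\eqref{eq:laplacian}:
\begin{equation}\label{eq:running}
  \bs\Phi_n=\mathds 1w_0^\T-\mu\sum_{m=1}^{n}\Gm_m-L\sum_{m=1}^{n-1}\bs\Psi_m.
\end{equation}
The same two relations show, by induction, that \(\bs\phi_{k,n}\) is a function of the data of agent \(k\) and the messages sent before time \(n\). Hence \((\bs\Psi_1,\ldots,\bs\Psi_i)\) has the density \(\prod_{n=1}^i\prod_{k=1}^Kp(\psi_{k,n}-\phi_{k,n})\).

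Evaluate it at the same messages in both scenarios. The factors with \(k\ne1\) agree. The last sum in~\eqref{eq:running} also agrees, so \(\|\phi_{1,n}-\phi'_{1,n}\|\le2\mu Gn\). By~\eqref{eq:ratio}, the first density is at most the second times:
\begin{equation}
  \exp\Big(\sum_{n=1}^i\frac{2\mu Gn}{b_v}\Big)=e^{\epsilon(i)}.
\end{equation}
This inequality is preserved when we average over the data, and when we integrate out the messages of the other agents.
\end{proof}

\subsection{Performance Analysis}
The cost of the noise is governed by the largest of the gains that appear in~\eqref{eq:combine}:
\begin{equation}\label{eq:kappa}
  \kappa\triangleq\frac{1-a}{a}=(1-a)+\frac{(1-a)^2}{a}\le\overline a.
\end{equation}

\begin{theorem}[\textbf{Descent}]\label{th:descent}
Under Assumptions~\ref{as:graph}--\ref{as:smooth} and~\eqref{eq:moments}, for every \(\mu>0\) and \(i\ge1\):
\begin{align}
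  \E J(\w_{c,i})\le{}&\E J(\w_{c,i-1})-\frac\mu2\,\E\|\nabla J(\w_{c,i-1})\|^2\notag\\
  &+\frac\mu2\,\delta^2\kappa\,\sigma_v^2+\frac{\mu^2}2\,\delta G^2+\mu^3\frac{\delta^2G^2\lambda_2^2}{(1-\lambda_2)^2}.\label{eq:descent}
\end{align}
In particular, with \(\sigma_v^2=2b_v^2\), relation~\eqref{eq:target} holds, with a remainder that is uniform in \(i\) and \(b_v\).
\end{theorem}
\begin{proof}
Iterating \(\W_i=A(\W_{i-1}-\mu\Gm_i)-L\bs V_i\), the second form in~\eqref{eq:laplacian}, gives for \(i\ge0\):
\begin{equation}\label{eq:solution}
  \W_i=\mathds 1w_0^\T-\mu\sum_{n=1}^{i}A^{n}\Gm_{i+1-n}-\bs U_i,\qquad \bs U_i\triangleq\sum_{n=0}^{i-1}A^nL\bs V_{i-n}.
\end{equation}
The eigenvalues \(\theta_1,\ldots,\theta_K\) of \(A\) lie in \([2a-1,1]\) by Gershgorin's theorem. Since the \(\bs v_{k,n}\) are independent and centered, their variances add:
\begin{equation}\label{eq:variance}
  \E\|\bs U_i\|^2=\sigma_v^2\sum_{j=1}^K\sum_{n=0}^{i-1}\theta_j^{2n}(1-\theta_j)^2
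  \le\sigma_v^2\sum_{j=1}^K\frac{1-\theta_j}{1+\theta_j}
  \le\sigma_v^2\,\frac{\operatorname{Tr}L}{2a}\le\frac{K\kappa\,\sigma_v^2}2.
\end{equation}
Because \(\Pi A=\Pi\) and \(\Pi\bs U_i=0\), we have \(\W_i-\Pi\W_i=-\mu\sum_{n=1}^i(A^n-\Pi)\Gm_{i+1-n}-\bs U_i\). Here \(A^n-\Pi\) has spectral norm \(\lambda_2^n\), and \(\|\Gm_m\|\le\sqrt K\,G\). Thus \(\|X+Y\|^2\le2\|X\|^2+2\|Y\|^2\) yields:
\begin{equation}\label{eq:spread}
  \frac1K\,\E\|\W_i-\Pi\W_i\|^2\le2\Big(\frac{\mu G\lambda_2}{1-\lambda_2}\Big)^2+\kappa\,\sigma_v^2.
\end{equation}
Multiplying~\eqref{eq:solution} by \(\Pi\) also shows that \(\w_{c,i}-\w_{c,i-1}=-\frac\mu K\sum_k\g_{k,i}\). This step has length at most \(\mu G\), and its mean given the past is \(-\mu\bs h\), where \(\bs h\triangleq\frac1K\sum_k\nabla J_k(\w_{k,i-1})\). With \(\bs d\triangleq\nabla J(\w_{c,i-1})\), smoothness of \(J\) gives:
\begin{align}
  \E J(\w_{c,i})-\E J(\w_{c,i-1})&\le-\mu\,\E\bs d^\T\bs h+\frac{\mu^2}2\delta G^2\notag\\
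  &\le-\frac\mu2\,\E\|\bs d\|^2+\frac\mu2\,\E\|\bs d-\bs h\|^2+\frac{\mu^2}2\delta G^2.
\end{align}
By Jensen's inequality and the Lipschitz condition, \(\|\bs d-\bs h\|^2\le\frac{\delta^2}K\|\W_{i-1}-\Pi\W_{i-1}\|^2\), so~\eqref{eq:spread} at time \(i-1\) proves~\eqref{eq:descent}. In view of~\eqref{eq:kappa}, relation~\eqref{eq:target} follows term by term.
\end{proof}

\noindent Relation~\eqref{eq:variance} explains why the spectral gap is absent from the privacy term. A mode with \(\theta_j\) near one forgets noise slowly, but it receives only the fraction \((1-\theta_j)^2\) of the noise power. A recursive inequality that contracts all modes at the rate \(\lambda_2\) does not see this compensation.

\begin{corollary}[\textbf{Approximate stationarity}]
If, in addition, \(J(w)\ge J^o\) for all \(w\), then:
\begin{equation}
  \frac1i\sum_{n=0}^{i-1}\E\|\nabla J(\w_{c,n})\|^2\le\frac{2(J(w_0)-J^o)}{\mu i}+\delta^2\kappa\,\sigma_v^2+\mu\delta G^2+\frac{2\mu^2\delta^2G^2\lambda_2^2}{(1-\lambda_2)^2}.
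\end{equation}
\end{corollary}
\begin{proof}
Add~\eqref{eq:descent} over the times \(1,\ldots,i\) and divide by \(\mu i/2\).
\end{proof}

\section{Numerical Examples}\label{sec:numerical}
The following closed-form examples illustrate the constants. They play no part in the proofs.

\medskip\noindent\textbf{Network size.} On a ring of \(K\ge4\) agents with weights \(1/3\), we have \(\overline a=14/3\) and \(1-\lambda_2=\frac23(1-\cos\frac{2\pi}K)\). Table~\ref{tab:ring} compares the leading privacy terms. The one in~\eqref{eq:target} grows like \(K^2\), while the one in~\eqref{eq:descent} is constant. The spectral gap still affects the term of order \(\mu^3\).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & \(K=10\) & \(K=20\) & \(K=100\)\\
\midrule
\(\overline a/(1-\lambda_2)\) in~\eqref{eq:target} & 37 & 143 & 3547\\
\(\kappa\) in~\eqref{eq:descent} & 2 & 2 & 2\\
\bottomrule
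\end{tabular}
\caption{Coefficient of \(\mu\delta^2\sigma_v^2/2\) on a ring, rounded to the nearest integer.}\label{tab:ring}
\end{table}

\noindent\textbf{Dimension.} If \(\bs v_{k,i}\) has \(M\) independent \(\mathrm{Lap}(0,b)\) entries, Theorem~\ref{th:privacy} applies with \(b_v=b/\sqrt M\) and Theorem~\ref{th:descent} with \(\sigma_v^2=2Mb^2\). A dependence on \(M\) is then unavoidable, so the constants in~\cite{VS} must be understood as describing the whole vector, as in~\eqref{eq:ratio}--\eqref{eq:moments}, and not a single entry.

For privacy, take \(Q(w;x)=x^\T w\) and \(x_1=-x_1'=G\mathds 1/\sqrt M\). The density ratio of the first message attains \(\exp(2\mu G\sqrt M/b)\), which is the bound of Theorem~\ref{th:privacy}.

For descent, take \(K=2\), \(A=\Pi\), \(w_0=0\) and \(Q(w;x)=(e_1^\T w)\exp(-\|w\|^2)\), where \(e_1\) is the first basis vector. The constants \(\delta\) and \(G\) can be chosen independently of \(M\). The first iterates are \(-\mu e_1\pm\bs u\) with \(\bs u=(\bs v_{2,1}-\bs v_{1,1})/2\), so that:
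\begin{equation}
  \lim_{\mu\to0}\frac{\E J(\w_{c,2})-\E J(\w_{c,1})}\mu=-\E e_1^\T\nabla J(\bs u).
\end{equation}
For fixed \(b\), this tends to zero as \(M\to\infty\), since \(\|\bs u\|\to\infty\) in probability and \(\|\nabla J(w)\|\le(1+2\|w\|^2)\exp(-\|w\|^2)\). Putting \(b_v=b\) in~\eqref{eq:target} would bound it by \((3\delta^2b^2-1)/2\) for all \(M\), which is negative for small \(b\).

\section{Conclusion}
Graph-homomorphic diffusion applies the graph Laplacian to the transmitted messages. With the messages held fixed, this identity gives the privacy guarantee of~\cite{VS}. Expanded in the noise, it gives the descent relation through a geometric series, with an explicit remainder and a privacy term that is free of the spectral gap.

\end{document}
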